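\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\mc}[1]{\mathcal{#1}}

\begin{document}

\title[Lower bounds for the Nie--Tang method]{Lower Bounds and Nonconvergence for the Nie--Tang Method for Polynomial Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The method of Nie and Tang solves Nash equilibrium problems of polynomials by removing spurious KKT points with cuts, each given by a profitable deviation. This paper proves lower bounds for it. For unconstrained games with at least two players, $n$ variables and even total degree $d\ge4$, the worst-case number of loops on generic input is exactly $(d-1)^n$. On an open set of games, every complex KKT point is a real strict local equilibrium, none is a Nash equilibrium, and no deviation removes two of them. For $d\ge 6$, the same lower bound holds for the total size of cuts given by rational functions of any prescribed degree. For fixed nonsingular constraints that define compact strategy sets of positive dimensions with sum $k$, the worst-case number of cuts needed is of order $d^k$. We also answer the convergence question of Nie and Tang negatively. For an unconstrained game with a unique equilibrium, and for almost every choice of the selection matrix, the iterates converge to a point that is not an equilibrium.
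\end{abstract}

\maketitle

\section{Introduction}

A Nash equilibrium problem (NEP) has $N\ge2$ players, and the $i$th player chooses a vector $x_i\in\R^{n_i}$ with $n_i\ge1$. Write
\[
x=(x_1,\ldots,x_N)=(x_i,x_{-i}),\qquad n=n_1+\cdots+n_N .
\]
Given the other strategies $x_{-i}$, the $i$th player solves
\begin{equation}\label{eq:nep}
\left\{\begin{array}{cl}
\min\limits_{x_i\in\R^{n_i}} & f_i(x_i,x_{-i})\\
\mathit{s.t.} & g_{i,j}(x_i)=0\ (j\in\mc E_i),\quad g_{i,j}(x_i)\ge0\ (j\in\mc I_i).
\end{array}\right.
\end{equation}
All functions are real polynomials. The feasible set of \eqref{eq:nep} is $X_i$, its global minimizers are the \emph{best responses}, and $X=X_1\times\cdots\times X_N$. A point $x\in X$ is a \emph{Nash equilibrium} (NE) if each $x_i$ is a best response.

For $v\in X_i$, every NE satisfies the inequality
\begin{equation}\label{eq:cut}
f_i(v,x_{-i})\ge f_i(x).
\end{equation}
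We call it a \emph{cut}, and we say that it \emph{precludes} the points that violate it. The method of Nie and Tang \cite{NT} minimizes a strictly convex quadratic function over the KKT points. If the minimizer is not an NE, the method adds the cuts given by best responses and starts a new loop. It stops when it meets an NE or when all KKT points are precluded. One cut may preclude many KKT points, but the following game shows that it need not.

\begin{example}\label{ex:intro}
The first player chooses $z\in\R^m$ and the second chooses $y\in\R$. With $z_0=y$, $r=y-z_m$ and $\rho=16^{-m}$, let
\[
f_1=\sum_{j=1}^m(z_j-z_{j-1}^2+2)^2,\qquad f_2=r^2\big((r-10)^2-\rho^2\big).
\]
The first player's only critical point is the best response $z_j=z_{j-1}^2-2$. There $r\le4$, because $z_m\ge-2$, and $z_m>y$ when $y>2$. Since $\partial_yf_2=2r\big(2(r-5)(r-10)-\rho^2\big)$, the KKT points are given by $z_m=y$. They correspond to the $2^m$ values
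\[
y=2\cos\phi,\qquad \phi=\frac{2\pi l}{2^m\pm1}\in[0,\pi],\quad l\in\mathbb Z.
\]
These angles are at least $2\pi 4^{-m}$ apart, so the values of $y$ are at least $16\rho$ apart. At a KKT point, the only profitable deviations are the second player's strategies $v$ with $|v-y-10|<\rho$. These intervals are disjoint. So this quartic game, whose coefficients have $O(m)$ bits, has no NE and takes exactly $2^m$ loops.
\end{example}

We now recall what is known. The number of loops is at most the number of KKT points that are not NEs, and this is finite for generic games \cite[Theorems~3.2 and 3.3]{NT}. Nie, Ranestad and Tang \cite{NRT} count the complex KKT points of generic games, which makes the bound explicit. Nie, Tang and Zhong \cite{NTZ} allow the constant $v$ in \eqref{eq:cut} to be a rational function of $x$, called a feasible extension. After their Theorem~3.6, they comment that the bound by the number of KKT points is not sharp, since a cut may preclude several points. Second-order conditions, which discard further KKT points, are studied in \cite{JTZZ}. Related methods are given in \cite{NYZ} for saddle points and in \cite{HTPF} for compact nonconvex games. Exponential lower bounds are known for the double oracle algorithm \cite{ZS}, which computes mixed equilibria of finite games. We know of no published lower bound for the method of \cite{NT}.

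When infinitely many KKT points are not NEs, Nie and Tang ask whether their method still converges to an NE \cite[Section~6]{NT}. Asymptotic convergence under continuity assumptions is stated in \cite[Theorem~3.7]{NTZ}. Its proof is of the kind used for exchange methods \cite{BF}.

\subsection*{Contributions}
Let $d\ge4$ be an even bound on the total degrees of the objectives. We prove the following.

\begin{itemize}
\item For unconstrained games, the worst-case number of loops on generic input is exactly the number $(d-1)^n$ of complex KKT points. This holds for all $N\ge2$ and all $n_1,\ldots,n_N$ (Theorem~\ref{thm:exact}). The lower bound applies to every order of visiting the KKT points and every choice of cuts. Local optimality conditions do not help, because all KKT points of the hard games are strict local equilibria.

\item Suppose the constraints are nonsingular, each $X_i$ is compact of positive dimension, and $k=\dim X$. Then an open set of games needs $(d-2)(d-1)^{k-1}$ cuts. For fixed constraints, this is optimal up to a constant factor (Theorem~\ref{thm:compact}).

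\item For unconstrained games with $d\ge6$, feasible extensions of any prescribed degree give no saving in the worst case. On an open set of games, an extension with $s$ free coefficients precludes at most $s$ of the $(d-1)^n$ KKT points (Theorem~\ref{thm:rational}).

\item The question of \cite{NT} has a negative answer. On a box, the method can run forever although an NE exists (Example~\ref{ex:box}). Without constraints, it can converge to a point that is not an NE, although an NE exists and every player's problem is coercive with a unique minimizer (Theorem~\ref{thm:noconv}). The second game also shows that \cite[Theorem~3.7]{NTZ} needs a boundedness assumption.
\end{itemize}

Section~\ref{sc:pre} recalls the method and collects basic facts. Section~\ref{sc:exact} gives the main construction. Section~\ref{sc:ext} treats constraints and feasible extensions. Section~\ref{sc:inf} treats games with infinitely many KKT points, and Section~\ref{sc:conc} discusses what remains open. The bound for feasible extensions is proved in the Appendix.

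\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
Let $[m]=\{1,\ldots,m\}$. The space of tuples $f=(f_1,\ldots,f_N)$ of real polynomials in $x$ of total degree at most $d$ is $\mc P_d$. A property is \emph{generic} if it fails only on a set of Lebesgue measure zero. A solution of a square system is \emph{nondegenerate} if the Jacobian there is nonsingular. The Chebyshev polynomial $T_m$ is defined by $T_m(\cos\phi)=\cos m\phi$, so $T_m\circ T_l=T_{ml}$.

As in \cite{NT}, the constraints are always assumed to be \emph{nonsingular}: at each $x_i\in\C^{n_i}$, the $g_{i,j}$ that vanish have linearly independent gradients. Then the set $\mc G$ of real feasible KKT points contains all NEs.

For even $d$, we call $f\in\mc P_d$ \emph{proper} if there are $c,C>0$ with
\begin{equation}\label{eq:proper}
f_i(x)\ge c\|x_i\|^d-C(1+\|x_{-i}\|^d)\qquad (x\in\R^n,\ i\in[N]).
\end{equation}
By Young's inequality, this holds exactly when the degree $d$ part of each $f_i(x_i,0)$ is a positive definite form. Properness is an open condition, and $c,C$ can be chosen locally uniformly in $f$.

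\subsection{The method and its upper bound}

\begin{alg}[{\cite[Algorithm~3.1]{NT}}]\label{alg}
Choose a positive definite matrix $\Theta$ of order $n+1$, and let $\theta(x)=(1,x^T)\Theta(1,x^T)^T$. Start with no cuts.
\begin{itemize}
\item[Step 1] If the cuts preclude all of $\mc G$, report that no NE exists. Otherwise let $u$ minimize $\theta$ over the remaining points of $\mc G$.
\item[Step 2] If $u$ is an NE, return it.
\item[Step 3] For each $i$ such that $u_i$ is not a best response to $u_{-i}$, add the cuts \eqref{eq:cut} for a finite nonempty set of best responses $v$. Go to Step~1.
\end{itemize}
\end{alg}

All subproblems are assumed to be solved exactly. A \emph{loop} means one execution of Step~3. Each loop precludes the current point, so there are at most $|\mc G|$ loops.

We use B\'ezout's inequality in the following form \cite[Proposition~2.3]{HS}. Let $V\subseteq\C^n$ be an algebraic set of dimension $k$, and let $\deg V$ be the sum of the degrees of its components. Then the common zero set in $V$ of any polynomials of degree at most $e$, where $e\ge1$, has at most $e^k\deg V$ irreducible components.

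\begin{lemma}\label{lem:upper}
Fix the constraints, and let $k=n-\sum_i|\mc E_i|$ and $d\ge2$. For generic $f\in\mc P_d$, we have $|\mc G|\le C_0d^k$, where $C_0$ depends only on the constraints. Without constraints, $|\mc G|\le(d-1)^n$.
\end{lemma}

\begin{proof}
This is standard; compare \cite{NRT,NT}. Fix a set $A$ of active constraints, including all equalities. Its complex zero set $V_A$ is empty or has dimension $n-|A|\le k$. The map
\[
V_A\times\C^{A}\to\C^n,\qquad (x,\mu)\mapsto\Big(\nabla_{x_i}f_i-\sum_{j:(i,j)\in A}\mu_{i,j}\nabla g_{i,j}\Big)_{i\in[N]}
\]
has finite fibers outside a proper algebraic subset of $\C^n$. Changing the linear terms of $f$ translates this map arbitrarily. So its zero fiber is finite for generic $f$. The projection of that fiber to $V_A$ is defined by minors of degree at most $d-1+e_0$, where $e_0$ depends only on the constraints and is zero if there are none. Apply B\'ezout's inequality and sum over $A$.
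\end{proof}

\subsection{Traps}
For $u\in X$, the \emph{rivals} of the $i$th player are the points of
\[
R_i(u)=\{v\in X_i\setminus\{u_i\}: f_i(v,u_{-i})\le f_i(u)\}.
\]
If no inequality is active at $u$, then each $X_i$ is a manifold near $u_i$. In local coordinates, the KKT system is then $\nabla_{x_i}f_i=0$ for $i\in[N]$.

\begin{definition}
Such a point $u$ is a \emph{trap} with \emph{exit} $O$, an open subset of $\R^{n_1}$, if:
\begin{itemize}
\item[(a)] $u$ is a nondegenerate solution of this system, and each Hessian $\nabla^2_{x_i}f_i(u)$ in local coordinates is positive definite;
\item[(b)] $R_1(u)\subseteq O$, and $R_i(u)=\emptyset$ for $i\ge2$;
\item[(c)] $f_1(v,u_{-1})<f_1(u)$ for some $v\in X_1$.
\end{itemize}
\end{definition}

A trap is a strict local equilibrium, but it is not an NE. A cut \eqref{eq:cut} precludes it only if $i=1$ and $v\in O$. Hence \emph{among traps with pairwise disjoint exits, a cut precludes at most one}. The next two lemmas show that traps are stable.

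\begin{lemma}\label{lem:stab}
Let $Y\subset\R^l$ be compact and a smooth manifold near $a\in Y$. Let continuous functions $h_\nu$ converge to $h$ uniformly on $Y$, and in $C^2$ near $a$. Suppose $a$ is a critical point of $h$ with positive definite Hessian, and $a_\nu\to a$ are critical points of $h_\nu$. If an open set $O$, possibly empty, contains $\{v\in Y\setminus\{a\}:h(v)\le h(a)\}$, then it contains $\{v\in Y\setminus\{a_\nu\}:h_\nu(v)\le h_\nu(a_\nu)\}$ for large $\nu$.
\end{lemma}

\begin{proof}
On a fixed open coordinate ball $V$ around $a$, the functions $h_\nu$ are strictly convex for large $\nu$. So $a_\nu$ is their only minimizer on $V$. On the compact set $Y\setminus(V\cup O)$ we have $h>h(a)$, and therefore $h_\nu>h_\nu(a_\nu)$ for large $\nu$.
\end{proof}

\begin{lemma}\label{lem:open}
Let $u$ be a trap of $f\in\mc P_d$. Suppose $X$ is compact, or $X=\R^n$ and $f$ is proper. Then every game in $\mc P_d$ close enough to $f$ has a trap near $u$ with the same exit.
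\end{lemma}

\begin{proof}
The implicit function theorem gives a nearby KKT point satisfying (a) and (c). Its rivals lie in a fixed compact set, by compactness of $X$ or by \eqref{eq:proper}. Lemma~\ref{lem:stab} gives (b) along every sequence of games tending to $f$.
\end{proof}

\section{The exact number of loops for unconstrained games}\label{sc:exact}

In this section, $d\ge4$ is even and there are no constraints. We first build a game with scalar strategies. Iterated Chebyshev polynomials give a convex game with many NEs. We then add a distant second well to the first objective, at a position that differs from one NE to another. Last, we merge the scalar players.

\subsection{Ring games}
A \emph{ring game} has $n\ge2$ players with strategies $z_1,\ldots,z_n\in\R$. The $j$th player minimizes $F_j(z_j,z_{j-1})$, where $z_0=z_n$. For $m\in\{d-2,d-1\}$, we use
\begin{equation}\label{eq:ring}
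\begin{aligned}
F_1(y,w)&=\tfrac12y^2\big[H(\delta y,w)^2-\rho^2Q(w)\big]+(\delta y)^d-yT_m(w),\\
F_j(y,w)&=\tfrac12y^2+\gamma y^d-yT_{d-1}(w)\qquad(2\le j\le n).
\end{aligned}
\end{equation}
Here $H(s,w)$ and $Q(w)$ are polynomials with $\deg H\le d/2-1$ and $\deg Q\le d-2$, and $-H$ is monic of positive degree in $s$. For $\gamma,\delta>0$, this game has degree $d$ and is proper.

\begin{lemma}\label{lem:well}
Let $\gamma,\rho>0$, and let $u$ be a nondegenerate KKT point of \eqref{eq:ring} for $\delta=0$. Suppose $Q(u_n)>0$, the polynomial $H(\cdot,u_n)$ has a real root, and
\[
0\notin E:=\{s\in\R:H(s,u_n)^2\le\rho^2Q(u_n)\}.
\]
Let $O\supseteq E$ be open. Then, for small $\delta>0$, the game has a trap $u^\delta$ with exit $\delta^{-1}O$, and $u^\delta\to u$ as $\delta\to0$.
\end{lemma}

\begin{proof}
The implicit function theorem gives nondegenerate KKT points $u^\delta\to u$. For $j\ge2$ we have $\partial_y^2F_j\ge1$, so these players have no rivals. For the first player, put
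\begin{equation}\label{eq:Phi}
\Phi_\delta(s,w)=\tfrac12s^2\big[H(s,w)^2-\rho^2Q(w)\big]+\delta^2s^d-\delta sT_m(w).
\end{equation}
For $\delta>0$, this equals $\delta^2F_1(s/\delta,w)$. The function $\Phi_0(\cdot,u_n)$ has a critical point at $0$, with value $0$ and positive second derivative. Its other points of nonpositive value form the set $E$, and it is negative at a real root of $H(\cdot,u_n)$. The critical points $\delta u_1^\delta$ of $\Phi_\delta(\cdot,u_n^\delta)$ tend to $0$. Since $-H$ is monic in $s$, the sets $\{s:\Phi_\delta(s,u^\delta_n)\le1\}$ lie in a fixed interval. Now (a) and (c) follow by continuity, and (b) follows from Lemma~\ref{lem:stab}.
\end{proof}

The case $m=d-2$ of the next result is used only in Section~\ref{sc:compact}.

\begin{prop}\label{prop:ring}
For $m\in\{d-2,d-1\}$, there is a proper ring game of degree $d$ that has $M=m(d-1)^{n-1}$ traps with pairwise disjoint exits. For $m=d-2$, it can be chosen so that it has no NE and, for some $c,y_0>0$,
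\begin{equation}\label{eq:bdd}
F_1(0,w)=0,\qquad F_1(y,w)\ge cy^d\qquad(|y|\ge y_0,\ w\in\R).
\end{equation}
\end{prop}

\begin{proof}
In \eqref{eq:ring}, take
\[
H(s,w)=L(w)-s,\qquad L(w)=(1+\eta w)^{d/2-1},\qquad Q(w)=1-(w/W)^{d-2}.
\]
We choose $\gamma$ and $\eta$ first, then $W$, then $\rho$, and then $\delta$.

For $\gamma=\eta=\rho=\delta=0$, the KKT system is $z_1=T_m(z_n)$ and $z_j=T_{d-1}(z_{j-1})$ for $j\ge2$. It reduces to $z_n=T_M(z_n)$, and its Jacobian determinant is $1-T_M'(z_n)$. At $w=\cos(l\pi/M)$, $0\le l\le M$, we have $(-1)^l(T_M(w)-w)\ge0$, strictly if $0<l<M$. So $T_M(w)-w$ has $M$ distinct roots in $[-1,1]$, and they are simple. Hence there are $M$ nondegenerate KKT points. Fix $\gamma,\eta\in(0,1/2)$ so small that they persist, with distinct last coordinates $w_1,\ldots,w_M\in(-2,2)$. Since $L$ is positive and strictly increasing on $(-2,2)$, there are pairwise disjoint open intervals $O_l\subset(0,\infty)$ with $L(w_l)\in O_l$.

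Let $\Gamma(y)$ be the value of $z_n$ obtained from $z_1=y$ by the successive best responses of players $2,\ldots,n$. These solve $z_j+d\gamma z_j^{d-1}=T_{d-1}(z_{j-1})$. So $\Gamma$ is continuous, and $|\Gamma(y)|\to\infty$ as $|y|\to\infty$. For $|w|\ge2/\eta$ we have $L(w)^2\ge(\eta w/2)^{d-2}$, so there is $K>0$ with
\begin{equation}\label{eq:K}
|T_{d-2}(w)|\le KL(w)^2\qquad(|w|\ge2/\eta).
\end{equation}
Fix $W$ larger than both $2/\eta$ and $\max_{|y|\le2K}|\Gamma(y)|$. Then $0<Q\le1$ on $(-2,2)$.

Next, fix $\rho>0$ so small that the $M$ nondegenerate KKT points persist, and their new last coordinates $w_l\in(-2,2)$ satisfy $[L(w_l)-\rho,L(w_l)+\rho]\subset O_l$. By Lemma~\ref{lem:well}, for small $\delta>0$ there are $M$ traps with the disjoint exits $\delta^{-1}O_l$.

Now let $m=d-2$. For $|w|\ge2W$ we have $-Q(w)\ge\frac12(w/W)^{d-2}$. So there is $K'>0$, independent of $\delta$, with
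\begin{equation}\label{eq:far}
F_1(y,w)\ge(\delta y)^d\qquad(|w|\ge2W,\ |y|\ge K').
\end{equation}
Together with properness, used for $|w|\le2W$, this gives \eqref{eq:bdd}.

Suppose NEs exist along a sequence $\delta\to0$, and let $y=z_1$ and $w=z_n=\Gamma(y)$ be their coordinates. From $F_1(y,w)\le F_1(0,w)=0$ we get
\begin{equation}\label{eq:ineq}
\tfrac12|y|\big[(L(w)-\delta y)^2-\rho^2Q(w)\big]\le|T_{d-2}(w)|.
\end{equation}
By \eqref{eq:far}, either $|y|<K'$ or $|\Gamma(y)|<2W$. So $y$ is bounded, and we may assume $(y,w)\to(\bar y,\bar w)$, with $\bar w=\Gamma(\bar y)$. The point $\delta y$ minimizes $\Phi_\delta(\cdot,w)$ and tends to $0$, so $\Phi_0(\cdot,\bar w)\ge0$ on $\R$. Taking $s\ne0$ near $L(\bar w)$ in \eqref{eq:Phi} shows $Q(\bar w)\le0$, that is, $|\bar w|\ge W$. Then \eqref{eq:ineq} and \eqref{eq:K} give $|\bar y|\le2K$. Hence $|\bar w|<W$, a contradiction. So there is no NE for small $\delta$.
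\end{proof}

\subsection{Merging players}
Split $[n]$ into consecutive blocks $J_1,\ldots,J_N$ of sizes $n_1,\ldots,n_N$, and let $x_i=z_{J_i}$. For a ring game and $\eps>0$, define
\begin{equation}\label{eq:merge}
f_i^\eps=\sum_{j\in J_i}\eps^jF_j(z_j,z_{j-1})\qquad(i\in[N]).
\end{equation}
If $a$ is the first index of $J_i$, then $z_{a-1}$ belongs to another player, because $N\ge2$. Geometric weights are a familiar way to make one optimizer follow a chain of equations; see, e.g., \cite{FGHS}. Here we must also control the global minimizers.

\begin{lemma}\label{lem:merge}
Consider a proper ring game of degree $d$. The following hold for small $\eps>0$.
\begin{itemize}
\item[(i)] The game $f^\eps\in\mc P_d$ is proper.
\item[(ii)] If $u$ is a trap of the ring game with exit $O$, then $f^\eps$ has a trap $u^\eps$ with exit $O\times\R^{n_1-1}$, and $u^\eps\to u$ as $\eps\to0$.
\item[(iii)] If the ring game has no NE and satisfies \eqref{eq:bdd}, then $f^\eps$ has no NE. Moreover, the strategies $v$ with $f_1^\eps(v,x_{-1})\le\min f_1^\eps(\cdot,x_{-1})+1$ lie in a bounded set that is independent of $x_{-1}$.
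\end{itemize}
\end{lemma}

\begin{proof}
For a block $J_i=\{a,\ldots,b\}$, an index $j\in J_i$ and $v\in\R^{J_i}$, put
\[
S_j(v)=\sum_{l=j+1}^b\eps^{l-j}F_l(v_l,v_{l-1}),\qquad \Psi_j(v,w)=F_j(v_j,w)+S_j(v).
\]
Up to terms that do not involve $z_j,\ldots,z_b$, the objective $f_i^\eps$ equals $\eps^j\Psi_j(z_{J_i},z_{j-1})$. Take $c,C$ as in \eqref{eq:proper} for the ring game. For $\eps\le\min\{1/2,c/(2C)\}$, summation gives
\begin{align}
S_j(v)&\ge\frac c2\sum_{l=j+1}^b\eps^{l-j}v_l^d-C\eps(2+v_j^d),\label{eq:S}\\
\Psi_j(v,w)&\ge\frac c2\sum_{l=j}^b\eps^{l-j}v_l^d-C(2+w^d).\label{eq:Psi}
\end{align}
Inequality \eqref{eq:Psi} with $j=a$ proves (i). We also get the following fact, for any sequence $\eps\to0$.
\begin{itemize}
\item[$(*)$] If $w^\eps\to w$ and $\limsup\Psi_j(v^\eps,w^\eps)\le\alpha<\infty$, then $v_j^\eps$ is bounded, and each of its limit points $y$ has $F_j(y,w)\le\alpha$.
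\end{itemize}
Indeed, \eqref{eq:Psi} gives boundedness, and then \eqref{eq:S} gives $\liminf S_j(v^\eps)\ge0$.

(ii) The normalized KKT equations
\begin{equation}\label{eq:norm}
\eps^{-j}\,\partial f_i^\eps/\partial z_j=0\qquad(j\in J_i,\ i\in[N])
\end{equation}
are polynomial in $\eps$. At $\eps=0$ they are the KKT equations of the ring game. So they have nondegenerate solutions $u^\eps\to u$.

Fix a block $J_i=\{a,\ldots,b\}$. Choose a compact interval $Z$ that has $u_a$ in its interior and contains no rival of the $a$th ring player. Let $v^\eps$ be any minimizer of $\Psi_a(v,u^\eps_{a-1})$ on the slab $\{v:v_a\in Z\}$. We show by induction on $j$ that $v_j^\eps\to u_j$. Compare $v^\eps$ with the point obtained by replacing its coordinates $j,\ldots,b$ by those of $u$. By $(*)$, the sequence $v_j^\eps$ is bounded, and its limit points $y$ satisfy $F_j(y,u_{j-1})\le F_j(u_j,u_{j-1})$. This forces $y=u_j$: for $j=a$ because $y\in Z$, and for $j>a$ because the $j$th ring player has no rivals.

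Thus $v^\eps$ is interior to the slab for small $\eps$. So it solves the equations \eqref{eq:norm} of the block $J_i$, with $z_{a-1}=u^\eps_{a-1}$. At $(z,\eps)=(u,0)$, their Jacobian in $z_{J_i}$ is triangular with positive diagonal. Local uniqueness gives $v^\eps=u^\eps_{J_i}$. Therefore $u^\eps_{J_i}$ is the only minimizer on the slab. Its Hessian is positive semidefinite and nonsingular, which proves (a).

Now let $v^\eps$ be rivals of the $i$th player at $u^\eps$, along a sequence $\eps\to0$. Then $v_a^\eps\notin Z$. By $(*)$, the sequence $v_a^\eps$ is bounded, and its limit points are rivals of the $a$th ring player at $u$. Hence $a=1$, and $v_1^\eps\in O$ eventually. This proves (b). Finally, if $y$ is a profitable deviation of the first ring player at $u$, then $(y,u_2,\ldots,u_{n_1})$ is profitable at $u^\eps$ for small $\eps$. This proves (c).

(iii) We may use the same $c$ in \eqref{eq:bdd} and \eqref{eq:S}. If $\Psi_1(v,w)\le\Psi_1(0,w)+\alpha$, then
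\begin{equation}\label{eq:v1}
|v_1|\le y_0\qquad\text{or}\qquad\tfrac c2v_1^d\le C+S_1(0)+\alpha .
\end{equation}
For fixed $\eps$ and $\alpha=1/\eps$, this bounds $v_1$ for the strategies $v$ in (iii). Comparing $v$ with $(v_1,0,\ldots,0)$ then bounds $S_1(v)$ from above, and \eqref{eq:S} bounds the other coordinates. These bounds do not depend on $w$.

Suppose $z^\eps$ are NEs of $f^\eps$ along a sequence $\eps\to0$. By \eqref{eq:v1} with $\alpha=0$, we may assume that $z_1^\eps$ converges to some $z_1$. Suppose $z^\eps_{j-1}\to z_{j-1}$. The vector $z^\eps_{J_i}$, where $j\in J_i$, minimizes $\Psi_j(\cdot,z^\eps_{j-1})$. So $(*)$ applies with $\alpha=\min F_j(\cdot,z_{j-1})$. Along a subsequence, $z_j^\eps$ tends to a minimizer $z_j$ of $F_j(\cdot,z_{j-1})$. Apply this for $j=2,\ldots,n$, and then for $j=1$. The limit $z$ is an NE of the ring game, a contradiction.
\end{proof}

\subsection{The worst case}

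\begin{theorem}\label{thm:exact}
Let $N\ge2$ and $n_1,\ldots,n_N\ge1$, let $d\ge4$ be even, and let $X=\R^n$. There is a nonempty open set of proper games in $\mc P_d$ with the following properties.
\begin{itemize}
\item[(i)] There are exactly $(d-1)^n$ complex KKT points. All are real strict local equilibria, and none is an NE.
\item[(ii)] Each cut \eqref{eq:cut} precludes at most one KKT point.
\item[(iii)] Algorithm~\ref{alg} takes exactly $(d-1)^n$ loops, for every $\Theta$.
\end{itemize}
For generic $f\in\mc P_d$, no run takes more than $(d-1)^n$ loops.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:ring} with $m=d-1$, then Lemma~\ref{lem:merge}, and then Lemma~\ref{lem:open}. We get an open set of proper games, each having $(d-1)^n$ traps with pairwise disjoint exits. The KKT equations have degree at most $d-1$, and each trap is an isolated complex solution. By B\'ezout's inequality, there is no other complex solution. This proves (i) and (ii). The cuts added in a loop all preclude the current point, so by (ii) they preclude no other KKT point. This proves (iii). The last statement follows from Lemma~\ref{lem:upper}.
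\end{proof}

\section{Constraints and feasible extensions}\label{sc:ext}

\subsection{Compact feasible sets}\label{sc:compact}
The second well is far away, but the construction does not depend on unbounded strategy sets. It can be placed inside any compact ones, such as balls, spheres or simplices.

\begin{theorem}\label{thm:compact}
Let $N\ge2$, and fix nonsingular constraints such that each $X_i$ is nonempty and compact, with $k_i:=n_i-|\mc E_i|\ge1$. Let $k=k_1+\cdots+k_N$, and let $d\ge4$ be even. There is a nonempty open set of games in $\mc P_d$ that have no NE and for which every family of cuts precluding $\mc G$ contains at least
\[
M=(d-2)(d-1)^{k-1}
\]
cuts of the first player. If Step~3 adds at most one cut per player, then Algorithm~\ref{alg} takes at least $M$ loops on these games, for every $\Theta$. For generic $f\in\mc P_d$, it takes at most $C_0d^k$ loops.
\end{theorem}

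\begin{proof}
By Proposition~\ref{prop:ring} with $m=d-2$ and Lemma~\ref{lem:merge}, there is a proper game $h$ of the form \eqref{eq:merge} on $\R^{k_1}\times\cdots\times\R^{k_N}$ that has $M$ traps with disjoint exits and satisfies the conclusions of Lemma~\ref{lem:merge}(iii). Denote its variables by $\zeta=(\zeta_1,\ldots,\zeta_N)$.

At a feasible point, the active constraints form part of a local coordinate system. So there is $a_i\in X_i$ at which no inequality is active. Choose an affine map $\pi_i:\R^{n_i}\to\R^{k_i}$ with $\pi_i(a_i)=0$ that restricts to a chart of $X_i$ near $a_i$. For $\sigma>0$, let
\[
f_i^\sigma(x)=h_i\big(\sigma\pi_1(x_1),\ldots,\sigma\pi_N(x_N)\big)+\sigma\|x_i-a_i\|^2 .
\]
Then $f^\sigma\in\mc P_d$. Use $\zeta_i=\sigma\pi_i(x_i)$ as coordinates on the chart. As $\sigma\to\infty$, the chart covers any given bounded subset of $\R^{k_i}$. On it, the last term equals $\sigma q_i(\zeta_i/\sigma)$, where $q_i$ is smooth, $q_i(0)=0$ and $\nabla q_i(0)=0$. So this term tends to $0$ in $C^2$ on bounded sets.

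First, we transfer the traps. Each trap of $h$ gives nearby KKT points of $f^\sigma$ that satisfy (a) and (c) for large $\sigma$. Their objective values are bounded. By \eqref{eq:proper} for $h$, their rivals $v$ have $\sigma\pi_i(v)$ and $\sigma\|v-a_i\|^2$ bounded. So the rivals lie in the chart, with coordinates in a fixed ball, and Lemma~\ref{lem:stab} gives (b). An exit $O$ is replaced by $\{v:\sigma\pi_1(v)\in O\}$. The new exits are still disjoint.

Second, suppose $x^\sigma$ are NEs of $f^\sigma$ along a sequence $\sigma\to\infty$, and let $\zeta_i^\sigma=\sigma\pi_i(x_i^\sigma)$. Let $A_i^\sigma$ be the set of points at which $h_i(\cdot,\zeta^\sigma_{-i})$ is within $1$ of its minimum. The sets $A_1^\sigma$ are uniformly bounded, by Lemma~\ref{lem:merge}(iii). If the sets $A_i^\sigma$ are uniformly bounded, then a minimizer of $h_i(\cdot,\zeta^\sigma_{-i})$ is available in the chart for large $\sigma$. Comparing $x_i^\sigma$ with it gives
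\begin{equation}\label{eq:almost}
h_i(\zeta^\sigma)\le f_i^\sigma(x^\sigma)\le\min h_i(\cdot,\zeta_{-i}^\sigma)+o(1).
\end{equation}
In particular, $\zeta_i^\sigma$ is bounded. For $i<N$, the objective $h_{i+1}$ depends only on $\zeta_i$ and $\zeta_{i+1}$, so properness bounds the sets $A^\sigma_{i+1}$ uniformly. By induction, $\zeta^\sigma$ is bounded and \eqref{eq:almost} holds for all $i$. A limit point of $\zeta^\sigma$ is then an NE of $h$, a contradiction.

Fix a large $\sigma$. Since $X$ is compact, the games that have an NE form a closed set. With Lemma~\ref{lem:open}, this shows that all games near $f^\sigma$ have no NE and have $M$ traps with disjoint exits. The lower bounds follow. The upper bound is Lemma~\ref{lem:upper}.
\end{proof}

\begin{remark}
In \cite{NT}, genericity is defined by prescribing the degree of $f_i$ in each $x_j$. The last paragraph of the proof allows perturbations of any bounded degree. So the lower bound also holds on an open set in that format, if all prescribed degrees are at least $d$. For balls and spheres, the quadratic constraints can be perturbed as well, since an affine change of $x_i$ near the identity restores $X_i$.
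\end{remark}

\subsection{Feasible extensions}
Let $X=\R^n$. A \emph{rational cut} is an inequality
\[
f_i(p(x),x_{-i})\ge f_i(x),
\]
where $p$ is a rational map into $\R^{n_i}$ whose denominators do not vanish on $\mc G$. These are the cuts of \cite{NTZ}. They can be much stronger than constant ones: in Example~\ref{ex:intro}, the single map $p=y+10$ precludes all KKT points.

Write the first coordinate of $p$ as $A/B$, where $B$ has no zero on $\mc G$. The \emph{degree} of the cut is $\max\{\deg A,\deg B\}$. Its \emph{size} is the number of monomials of $A$, plus that of $B$, minus one. This is the number of free coefficients of $A/B$. The other coordinates of $p$ are unrestricted and are not counted. A constant cut has size at most one.

\begin{theorem}\label{thm:rational}
Let $N\ge2$ and $X=\R^n$, let $d\ge6$ be even, and let $q\ge0$ be any integer. There is a nonempty open set of proper games in $\mc P_d$, depending on $q$, with the following properties. Each game has $(d-1)^n$ KKT points and no NE, and a rational cut of degree at most $q$ and size $s$ precludes at most $s$ KKT points.
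\end{theorem}

For these games, the least total size of rational cuts of degree at most $q$ that preclude $\mc G$ is exactly $(d-1)^n$. It is attained by listing one constant deviation for each KKT point. The proof is in the Appendix.

\section{Games with infinitely many KKT points}\label{sc:inf}

We turn to the question of \cite[Section~6]{NT}. Finite termination already fails for a quartic game on a box.

\begin{example}\label{ex:box}
Let $N=2$, with constraints $1-x_i^2\ge0$ for $x_i\in\R$, and let
\[
f_1=(x_1-x_2)^2,\qquad f_2=(x_2-x_1)^2(2x_2-x_1)(3x_2-x_1).
\]
Then $\mc G=\{(t,t):|t|\le1\}$. At $(t,t)$, the only profitable deviations are the second player's strategies strictly between $t/3$ and $t/2$. So the origin is the only NE, and the cut given by $v$ precludes only the $t$ strictly between $2v$ and $3v$. Finitely many cuts therefore leave a neighborhood of the origin in $\mc G$. Step~1 can select the origin only if $\theta(t,t)$ has zero derivative at $t=0$. For all $\Theta$ outside this hyperplane, Algorithm~\ref{alg} never stops.
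\end{example}

If the best responses stay bounded, the argument of \cite{BF,NTZ} shows that every accumulation point of the iterates is an NE. Without this condition, convergence to an NE can fail. Consider the unconstrained game with $x_1=(s,t)\in\R^2$ and $x_2\in\R^2$ given by
\begin{equation}\label{eq:bad}
\begin{aligned}
f_1&=r_1^2+r_2^2,\qquad\text{where }(r_1,r_2)=x_2-x_1,\\
f_2&=(1-tr_2^3)^2\big[(r_1^3-s)^2+t^2+(1+s^2)r_2^2\big]+t^2r_1^2 .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:noconv}
The game \eqref{eq:bad} has exactly one NE. For every strategy of the opponent, each player's objective is coercive and has a unique minimizer, with value $0$. For all positive definite $\Theta$ outside a proper algebraic set, Algorithm~\ref{alg} never stops, and its iterates converge to a point that is not an NE.
\end{theorem}

\begin{proof}
The claims about $f_1$ are clear. For $t\ne0$, we have $f_2\ge t^2[(1-tr_2^3)^2+r_1^2]$. So $f_2$ is coercive in $x_2$, and it vanishes exactly at
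\[
x_2=\beta(s,t):=(s,\ t+t^{-1/3}),
\]
with the real cube root. For $t=0$, we have
\begin{equation}\label{eq:line}
f_2=(r_1^3-s)^2+(1+s^2)r_2^2 .
\end{equation}
This is also coercive, with the single zero $r=(s^{1/3},0)$.

The first player's KKT condition is $r=0$, and $f_2$ has no term linear in $r$. So $\mc G=\{x_1=x_2\}$, which we identify with the $(s,t)$-plane. On it $f_2=s^2+t^2$. Hence the origin is the only NE.

The restriction of $\theta$ to $\mc G$ is a strictly convex function
\[
\vartheta(s,t)=as^2+2bst+ct^2+2ps+2qt+e,
\]
whose coefficients are independent linear forms in $\Theta$. Assume $p(aq-bp)\ne0$. The minimizer of $\vartheta$ on the line $t=0$ is $u^*=(s^*,0)$, where $s^*=-p/a$. Then $s^*\ne0$ and $\partial_t\vartheta(u^*)\ne0$. In particular, $u^*$ is not an NE.

We claim that every iterate $u$ has $\vartheta(u)<\vartheta(u^*)$, and hence has $t\ne0$. Suppose this holds for all earlier iterates. Then every cut so far belongs to the second player and is given by some $v=\beta(s,t)$ with $t\ne0$. Such a $v$ has $|v_2|=|t|+|t|^{-1/3}\ge1$. By \eqref{eq:line},
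\[
f_2(u^*,v)\ge1+(s^*)^2>f_2(u^*,u^*).
\]
So a neighborhood of $u^*$ in $\mc G$ satisfies these finitely many cuts. It contains points with $\vartheta<\vartheta(u^*)$, which proves the claim. Thus the algorithm never stops.

The iterates $u^{(1)},u^{(2)},\ldots$ lie in the compact set $\{\vartheta\le\vartheta(u^*)\}$, which meets the line $t=0$ only at $u^*$. Suppose they have an accumulation point $\bar u=(\bar s,\bar t)$ with $\bar t\ne0$. Each cut is a closed condition that holds at all later iterates. So
\[
f_2\big(\bar u,\beta(u^{(l)})\big)\ge\bar s^2+\bar t^2>0\qquad\text{for all }l .
\]
Along a subsequence $u^{(l)}\to\bar u$, the left side tends to $f_2(\bar u,\beta(\bar u))=0$. This is a contradiction. Hence $u^{(l)}\to u^*$.
\end{proof}

\begin{remark}
Algorithm~\ref{alg} is the case of \cite[Algorithm~3.3]{NTZ} with constant feasible extensions. Theorem~3.7 of \cite{NTZ} concludes that an accumulation point is an equilibrium if strict constraints stay strict, the optimal value functions are continuous, and the feasible extensions are equicontinuous. All three conditions hold for \eqref{eq:bad}. The proof there uses that
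\[
f_i(v^{(l)},u^*_{-i})-f_i(v^{(l)},u^{(l)}_{-i})\to0
\]
for the best responses $v^{(l)}$. This step is valid once they are assumed to be bounded.
\end{remark}

\section{Conclusions and Discussions}\label{sc:conc}

The termination theorem of \cite{NT} cannot be improved in two respects. Its bound on the number of loops is attained on an open set of unconstrained games of each even degree $d\ge4$, with every complex KKT point contributing one loop. Its finiteness assumption cannot be dropped, even if one asks only for convergence in the limit.

The lower bounds concern methods that certify nonexistence by precluding KKT points with cuts. They are not lower bounds for all algorithms. The open sets come from perturbation arguments, and we have not estimated their volumes. So the results are consistent with the few loops observed in the experiments of \cite{NT,NTZ}.

The exact worst case is not determined here for constrained games, or for prescribed degrees in each player's variables. For fixed compact constraints, Theorem~\ref{thm:compact} gives only its order of growth in $d$. We also do not know whether Theorem~\ref{thm:rational} holds for $d=4$.

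\appendix
\section{Proof of Theorem~\ref{thm:rational}}

We place the distant wells at positions given by independent square roots. The use of such numbers to rule out short representations goes back to Heintz and Sieveking \cite{HSi}.

\begin{proof}
Let $D=(d-1)^n$. In \eqref{eq:ring}, take
\[
m=d-1,\qquad Q=1,\qquad H(s,w)=1+2(\lambda+w)s-s^2,
\]
with a real parameter $\lambda$. This is allowed since $d\ge6$. For $\rho=\delta=0$, the ring game does not depend on $\lambda$. As in Proposition~\ref{prop:ring}, fix $\gamma>0$ such that it has $D$ nondegenerate KKT points, with distinct last coordinates $w_1,\ldots,w_D$. The roots of $H(\cdot,w_l)$ are
\[
b_l^\pm(\lambda)=\lambda+w_l\pm\sqrt{(\lambda+w_l)^2+1}.
\]
Consider the games
\[
f_i=\sum_{j\in J_i}\eps^jF_j(z_j,z_{j-1})+\eps^n\sum_{|\alpha|\le d}\xi_{i,\alpha}z^\alpha\qquad(i\in[N]),
\]
and list the parameters as $\tau=(\tau_1,\ldots,\tau_K)=(\rho,\delta,\eps,\xi)$. We say a statement holds for \emph{successively small} $\tau$ if it holds when $\tau_1>0$ is small enough, $\tau_2>0$ is small enough depending on $\tau_1$, and so on. Finitely many such statements hold simultaneously.

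The normalized equations $\eps^{-j}\partial f_i/\partial z_j=0$ are polynomial in $(z,\tau,\lambda)$. At $\tau=0$ they do not depend on $\lambda$. For each $\lambda$, their $D$ solutions continue to analytic functions $u^l(\tau,\lambda)$ of $\tau$ near $0$. The recursion for the Taylor coefficients inverts only the Jacobian at $\tau=0$. So these coefficients are polynomials in $\lambda$.

First, we choose $\lambda$. Consider the finitely many triples $(U,\mc A,\mc B)$, where $\mc A$ and $\mc B\neq\emptyset$ are sets of exponents of degree at most $q$, and $U\subseteq[D]$ has $|U|=|\mc A|+|\mc B|$. For $b\in\R^U$, let $\mc M(\tau,\lambda,b)$ be the square matrix whose row $l\in U$ is
\[
\Big(\big((u^l)^\alpha\big)_{\alpha\in\mc A},\ \big(b_l(u^l)^\beta\big)_{\beta\in\mc B}\Big).
\]
Let $r$ be its rank over the integral domain $\R[\lambda,b][[\tau]]$. Choose a nonzero $r\times r$ minor $\Delta$, with $\Delta=1$ if $r=0$. Among the monomials $\tau^\nu$ that occur in $\Delta$, take the one that minimizes $\nu_K$, then $\nu_{K-1}$, and so on. Its coefficient $\Delta_0(\lambda,b)$ is a nonzero polynomial, of degree at most one in each $b_l$.

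For any choice of signs, the real analytic function
\begin{equation}\label{eq:fun}
\lambda\mapsto\Delta_0\big(\lambda,(b_l^\pm(\lambda))_{l\in U}\big)
\end{equation}
is not identically zero. To see this, note that the branch points $-w_l+\sqrt{-1}$ are distinct. Analytic continuation around one of them changes only the $l$th sign. So if \eqref{eq:fun} vanished identically for one choice of signs, it would do so for all. For each real $\lambda$, the polynomial $\Delta_0(\lambda,\cdot)$ would then vanish on a product of two-point sets. This would force $\Delta_0=0$.

Hence we can fix $\lambda\in\R$ at which all the functions \eqref{eq:fun}, for all triples, are nonzero. Choose bounded open sets $O_l\supset\{b_l^+(\lambda),b_l^-(\lambda)\}$ so small that each $\Delta_0(\lambda,\cdot)$ has no zero on $\prod_{l\in U}\overline{O_l}$.

Second, we choose $\tau$. The following hold for successively small $\tau$.
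\begin{itemize}
\item[(1)] The game is proper, and each $u^l$ is a trap with exit $\delta^{-1}O_l\times\R^{n_1-1}$.
\item[(2)] For each triple, $\mc M(\tau,\lambda,b)$ has constant rank $r$ for $b\in\prod_{l\in U}\overline{O_l}$.
\end{itemize}
For (1), the set $E$ of Lemma~\ref{lem:well} lies in $O_l$ and misses $0$ when $\rho$ is small. So Lemmas~\ref{lem:well}, \ref{lem:merge} and \ref{lem:open} apply in turn. For (2), all larger minors vanish identically. If we let $\tau_K\to0$, then $\tau_{K-1}\to0$, and so on, then $\tau^{-\nu}\Delta$ tends to $\Delta_0$ coefficientwise as a polynomial in $b$. So $\Delta$ has no zero on the compact set $\prod_{l\in U}\overline{O_l}$ for successively small $\tau$.

Fix such a $\tau$. Properties (1) and (2) persist when $\xi$ varies in a small neighborhood. Since $\xi\mapsto f$ is an affine bijection onto $\mc P_d$, they hold on a nonempty open set of games. By (1) and B\'ezout's inequality, $u^1,\ldots,u^D$ are all the KKT points, and there is no NE.

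Last, suppose a rational cut of degree at most $q$ and size $s$ precludes the points $u^l$ for $l\in U$, where $|U|=s+1$. By (1), it is a cut of the first player. Let $A/B$ be its first coordinate, and let $\mc A,\mc B$ be the supports of $A,B$. Then $(U,\mc A,\mc B)$ is one of our triples, and
\[
b_l:=\delta A(u^l)/B(u^l)\in O_l\qquad(l\in U).
\]
The coefficient vector of $(\delta A,-B)$ lies in the kernel of $\mc M(\tau,\lambda,b)$. By (2), this kernel varies continuously with $b$. So every $b'$ near $b$ has the form $b'_l=A'(u^l)/B'(u^l)$, where $A',B'$ have supports in $\mc A,\mc B$ and $B'(u^l)\ne0$ for $l\in U$. We may scale the coefficient vector of $(A',B')$ to have length one. Thus a smooth map from an open subset of an $s$-dimensional sphere covers an open subset of $\R^{s+1}$. This is impossible, since its image has measure zero.
\end{proof}

\end{document}
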